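\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Z{\mathbb Z}
\def\ep{\varepsilon}\def\hmu{\widehat\mu}\def\hL{\widehat L}\def\hep{\widehat\ep}
\def\one{\mathbf 1}\def\cH{\mathcal H}\def\bk{\mathbf k}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\trace}{trace}

\title{Loss estimation without Stein's formula:\\
the minimax rate and a lower bound past the cube root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stein's unbiased risk estimate recovers the loss $L$ of a Lipschitz estimator of an
$n$-dimensional Gaussian mean with relative mean squared error $O(1/n)$. This paper studies
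how well the loss can be estimated when the estimator is only measurable.
Relative to $\E L^2+n^2$, the minimax mean squared error of procedures that run the
estimator $m$ times is of exact order $m^{-1/2}+n^{-1/4}$. Complete knowledge of the estimator
does not improve the second term.

For estimators with bounded residuals, the problem is that of estimating a contrast selected
from the data. Independent random codes suggest that the worst-case error in probability is
$n^{1/3}$. We show that this is false. There is an $\eta>0$ such that, for infinitely many $n$,
some selection rule forces an error $n^{1/3+\eta}$, and some estimator with residual norm
$\sqrt n$ has a loss that cannot be estimated within $n^{5/6+\eta}$. The prior is built from a
hierarchical random field ferromagnet. Each level gains a constant factor, which comes from a
second order expansion for the shocks of a Brownian maximization problem.
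\end{abstract}

\section{Introduction}

\subsection{Estimating the loss of an estimator}
Let $y=\mu+\ep$ with $\mu\in\R^n$ unknown and $\ep\sim N(0,I_n)$; the noise level is known and
is set to one. An estimator $\hmu(y)$ with residual $r(y)=y-\hmu(y)$ has loss
\begin{equation}\label{loss}
L=\|\hmu-\mu\|^2=\|r\|^2-2r^\top\ep+\|\ep\|^2 .
\end{equation}
Since $\|\ep\|^2=n+O_\P(\sqrt n)$, the difficulty in estimating $L$ lies in $r^\top\ep$.
Stein \cite{stein} replaces this term by the divergence of $r$, which gives SURE. Bellec and
Zhang \cite{bz} proved that the mean squared error of the replacement equals
$\E[\|r\|^2+\trace\{(\nabla r)^2\}]$. For $1$-Lipschitz estimators with residuals of order
$\sqrt n$, SURE is therefore within $O(\sqrt n)$ of $L$.

\subsection{Related work}
Loss estimation for smooth estimators goes back to \cite{stein,johnstone}, and the obstruction
at order $\sqrt n$ to Li \cite{li}. Degrees of freedom of some discontinuous estimators are
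computed in \cite{tib,mh}. Methods that rerun the estimator on perturbed data were proposed in
\cite{breiman,ye,ramani}, and one is analyzed for Lipschitz maps in \cite{bz}. The works closest
to our upper bound are those of Tian \cite{tian} and of Oliveira, Lei and Tibshirani \cite{olt}.
Their coupled bootstrap is unbiased for the risk of any estimator, but at an inflated noise
level. Wild refitting \cite{wainwright} gives upper bounds on the error of a class of black-box
predictors, and \cite{lb} gives impossibility results in a distribution-free setting.

In post-selection inference, protection against all selection rules at once costs a factor
$\sqrt n$ \cite{berk}. Shorter intervals for particular rules are given in \cite{zf}, and
conditional intervals can have infinite expected length \cite{kl}.

\subsection{Motivations}
Best subset selection, trees and most data-tuned procedures are discontinuous, and neither Stein
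formula applies to them. A first question is what replaces the rate of \cite{bz} when smoothness
is dropped altogether, and how many runs of the estimator are needed to attain it.

A second question concerns errors that occur with constant probability. By \eqref{loss}, this is
the problem of estimating $v(y)^\top\mu$ for a unit vector $v(y)$ chosen from the data. A lower
bound requires a prior whose posterior is typically wide in some direction. There is a natural
candidate. For a random code at capacity in dimension $d$, the posterior has two modes at
distance $\sqrt d$ with probability of order $d^{-1/2}$ (see Appendix~\ref{app:minimax}). Among
$n/d$ independent codes, one is typically bimodal as long as $d\lesssim n^{2/3}$, which gives the
width $n^{1/3}$. The same square-root law governs the bound of Aizenman, Kesten and Newman in
percolation \cite{akn,hutchcroft}, so one may expect $n^{1/3}$ to be the answer. We show that it
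is not.

\subsection{Contributions}
\begin{itemize}
\item Section~\ref{sec:alg} gives an explicit estimator of $r(y)^\top\ep$ for any measurable $r$.
\item Section~\ref{sec:main} states the central result, a prior whose posterior has width
$n^{1/3+\eta}$. Section~\ref{sec:ferro} describes the ferromagnets behind it.
\item Section~\ref{sec:minimax} determines the minimax relative mean squared error of loss
estimation, up to constants, for every number of calls to the estimator.
\item Sections~\ref{sec:bounded} and~\ref{sec:posi} treat bounded residuals and post-selection
confidence intervals.
\end{itemize}
We do not determine the exact exponent for the error in probability. We show that it is larger
than $1/3$ and at most $3/8$. The constant $\eta$ produced by the proof is small and not explicit.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the sup norm and
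$\|Z\|_q=(\E|Z|^q)^{1/q}$. The letters $c,C$ denote positive constants, and all maps are Borel. Put
\[
\omega_q(r)=\sqrt q\,r^{2/3}+q^{3/2},\qquad q\ge2,\ r\ge0 .
\]
Up to constants, $\|Z\|_q\le C\omega_q(r)$ for all $q\ge 2$ is equivalent to
\begin{equation}\label{tail}
\P(|Z|>u)\le C\exp\{-c\min(u^2r^{-4/3},u^{2/3})\},\qquad u>0 .
\end{equation}
A supermodular function has a largest maximizer, and this maximizer increases when a
nondecreasing function is added \cite{topkis}. We use these facts without further mention.

\section{Mathematical results}

\subsection{The noise in a selected direction}\label{sec:alg}
Fix $r:\R^n\to\R^n$, an integer $1\le m\le\sqrt n$ and $K>0$. Let $\delta=1/(2m\sqrt n)$ and let
$\Pi$ be the projection onto the ball of radius $2\sqrt n$. With iid $z_k\sim N(0,I_n)$, put
$y_0=y$, $y_k=y_{k-1}+\sqrt\delta z_k$ and $r_k=r(y_k)$. For a horizon $j\ge0$, set $e_j=0$ and
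go back along the path:
\begin{equation}\label{alg}
e_{k-1}=\Pi\Big[e_k-\sqrt\delta z_k+\frac{r_kr_k^\top}{\max(K,\|r_k\|^2)}
\Big(\frac{1+\delta}{\sqrt\delta}z_k-e_k\Big)\Big],\qquad k=j,\dots,1 .
\end{equation}
Let $\hep^{(j)}=e_0$, and let $\hep=\hep^{(J)}$ with $J$ uniform on $\{0,\dots,m-1\}$. This uses at
most $m$ evaluations of $r$, including the one at $y$. Each step combines the Gaussian splitting
of \cite{tian,olt} with a least-mean-squares update, which we analyze by the potential argument
of \cite{clw}.

\begin{theorem}\label{thm:alg}
For every $r$ and $\mu$,
\[
\E[\{r(y)^\top(\hep-\ep)\}^2]\le Cn\,\big(K/m+\E\|r(y)\|^4/K\big).
\]
If $\|r\|^2\le K$ everywhere, the left-hand side is at most $CK(n/m+m\sqrt n)$.
\end{theorem}

\begin{proof}
Let $v=r/\|r\|$ (with $v=0$ if $r=0$) and $\gamma=\min(1,\|r\|^2/K)$. Put
\[
\Phi_j=\|\hep^{(j)}-\ep\|^2,\qquad D_j=v^\top(\hep^{(j)}-\ep),\qquad
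G_j=\Phi_j-\gamma D_j^2+2\gamma^2/\delta .
\]
A prime marks the same quantities computed from $(y_1,z_2,z_3,\dots)$ in place of
$(y,z_1,z_2,\dots)$, with $\ep'=y_1-\mu$.

With horizon $j+1$, the error before the last projection is
\[
(I_n-\gamma'v'v'^\top)(e_1-\ep')+\gamma'v'v'^\top(z_1/\sqrt\delta-\ep).
\]
The vector $z_1/\sqrt\delta-\ep$ is $N(0,(1+1/\delta)I_n)$ and is independent of
$(y_1,z_2,\dots)$. The projection does not increase the error if $\|\ep\|\le2\sqrt n$. Otherwise
$\Phi_{j+1}\le4\|\ep\|^2$, and this case contributes $O(1)$. Hence
$\E\Phi_{j+1}\le\E G_j'+C$.

The $\chi^2$ divergence of the law of $y_1$ from that of $y$ is
$(1-\delta^2)^{-n/2}-1\le n\delta^2$. Since $\Phi_j\le(2\sqrt n+\|\ep\|)^2$ and $1/\delta\le2n$,
we have $\|G_j\|_2\le Cn$. By Cauchy--Schwarz, $\E G_j'\le\E G_j+Cn/m$. Summing over $j<m$ and
using $\E\Phi_0=n$,
\[
\E[\gamma D_J^2]\le Cn/m+4m\sqrt n\,\E\gamma^2 .
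\]
If $\|r\|^2\le K$ then $\|r\|^2=K\gamma$, which proves the second claim. In general
$\gamma^2\le\|r\|^4/K^2$, and the event $\|r\|^2>K$ contributes at most
$16n\E\|r\|^4/K+C(\E\|r\|^4)^{1/2}$. The first claim follows because
$(\E\|r\|^4)^{1/2}\le K+\E\|r\|^4/K$.
\end{proof}

\subsection{Posteriors wider than the cube root}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an $\eta>0$ such that, for infinitely many $n$, there exist a finitely supported prior
for $\mu\in\R^n$ and a map $v$ from $\R^n$ to the unit sphere with
\[
\P\big(|\widehat\theta-v(y)^\top\mu|\le n^{1/3+\eta}\big)\le0.02
\]
for every, possibly randomized, estimator $\widehat\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:code}. Applying Theorem~\ref{thm:alg} with
$m=\lfloor n^{1/4}\rfloor$ to a leading eigenvector of the posterior covariance, we obtain for
these $n$
\[
n^{2/3+2\eta}/2\le\sup_{\rm priors}\E\|\Cov(\mu\mid y)\|_{\rm op}\le Cn^{3/4}.
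\]

\subsection{Ferromagnets with many large near-ties}\label{sec:ferro}
A \emph{system} has $N$ nodes, a subset of $p$ \emph{visible} nodes and a subset of \emph{ports}.
It assigns to $u\in\{0,1\}^N$ the score
\begin{equation}\label{score}
\cH_s(u)=\sum_{i\ \rm visible}g_iu_i+\sum_ia_iu_i+\sum_{i<j}a_{ij}u_iu_j+\kappa sX(u),
\qquad X(u)=a_0+h_0\sum_{i\ \rm port}u_i ,
\end{equation}
for $0\le s\le W$. The $g_i$ are iid $N(0,1)$. The coefficients $a$ are random, independent of
$g$, and satisfy $a_{ij}\ge0$. The numbers $\kappa,W\ge1$ and $h_0\in(0,1]$ are deterministic.

Let $u(s)$ be the largest maximizer, let $X(s)=X(u(s))$, and let $Y(s)$ be the number of visible
nodes with $u_i(s)=1$. All three increase with $s$. The system is \emph{$K$-regular} if, for
$q\ge2$ and $0\le s\le s'\le W$,
\begin{equation}\label{regular}
\|X(0)\|_q\le K\omega_q(W),\qquad\|X(s')-X(s)-(s'-s)\|_q\le K\omega_q(s'-s).
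\end{equation}
Given a small $h>0$, we set from now on $\delta=h^2$ and
\[
\beta=\E[Y((1-\delta)W)-Y(\delta W)]/W .
\]

\begin{theorem}\label{thm:ferro}
There are constants $K,h,\gamma>0$ such that, for arbitrarily large $\Gamma$, there is a
$K$-regular system with $N+\kappa+W+\sum|a|\le\Gamma$ and
\[
\beta^3\ge\Gamma^\gamma p^2\kappa^2 .
\]
It has $h_0\ge h/3$, $\delta W\ge1$, and at most $16W/h$ ports, none of them visible.
\end{theorem}

Informally, the maximizer jumps a bounded number of times per unit of $s$, and each jump moves
about $\beta$ visible nodes. At a typical $s$, the states on the two sides of a jump have scores
within $O(1)$ with probability about $1/\kappa$. For $p/\beta$ independent rigid groups of $\beta$
nodes this probability would be $p\beta^{-3/2}$, which corresponds to $\beta^3=p^2\kappa^2$.
Theorem~\ref{thm:ferro} exceeds this benchmark by a power of the size.

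The construction, in Appendix~\ref{app:ferro}, is recursive. Many copies of a system are collected
in two pools, driven by variables $x_1$ and $x_2$. The fluctuations of each pool are nearly
Brownian. The pools interact through a small multiple of $(x_1+x_2)^2/2+\cos(x_1-x_2+\vartheta)$.
The quadratic term keeps the interaction ferromagnetic. The cosine reduces the mean square of the
jumps and leaves the mean response unchanged. This gain, proved in Appendix~\ref{app:brown}, is
collected again at every level.

\section{Statistical applications}

\subsection{The minimax rate of loss estimation}\label{sec:minimax}
An \emph{$m$-call procedure} observes $y$, evaluates $\hmu$ at no more than $m$ points and returns
$\hL$. It may be adaptive and randomized. Define
\[
\mathcal R(n,m)=\inf_{m\text{-call}}\ \sup_{\hmu,\mu}\frac{\E(\hL-L)^2}{\E L^2+n^2},\qquad
\mathcal R(n,\infty)=\sup_{\hmu}\ \inf_{\hL}\ \sup_\mu\frac{\E(\hL-L)^2}{\E L^2+n^2},
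\]
where the suprema are restricted to $\E L^2<\infty$. In $\mathcal R(n,\infty)$ the estimate $\hL$
may depend on $\hmu$ in any way. The numerator is the criterion used in \cite{bz}.

\begin{theorem}\label{thm:minimax}
For all large $n$ and all $1\le m\le\infty$,
\[
c\,(m^{-1/2}+n^{-1/4})\le\mathcal R(n,m)\le C\,(m^{-1/2}+n^{-1/4}).
\]
\end{theorem}

\begin{proof}
For the upper bound we may assume $m\le\sqrt n$. Take $K=n\sqrt m$ in \eqref{alg} and
\begin{equation}\label{Lhat}
\hL=\|r\|^2-2r^\top\hep+n .
\end{equation}
The bound follows from \eqref{loss}, Theorem~\ref{thm:alg} and
$\E\|r\|^4\le8(\E L^2+3n^2)$. The lower bounds are in Appendix~\ref{app:minimax}.
\end{proof}

\subsection{Estimators with bounded residuals}\label{sec:bounded}
The estimators used for the lower bounds in Theorem~\ref{thm:minimax} have large residuals on rare
events. The next result excludes this behavior.

\begin{theorem}\label{thm:bounded}
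Consider the estimators with $\|y-\hmu(y)\|^2\le n$ for all $y$, and let $n$ be large.

(i) For $m\le n^{1/4}$, the minimax value of $\E(\hL-L)^2$ over $m$-call procedures is of exact
order $n^2/m$. In particular, the error $O(n^{7/8})$ is attainable.

(ii) For infinitely many $n$, there is such an estimator for which every $\hL$ satisfies
\[
\sup_\mu\P\big(|\hL-L|>n^{5/6+\eta}\big)\ge0.9 .
\]
\end{theorem}

\begin{proof}
For (i), use \eqref{Lhat} with $K=n$ and the lower bound \eqref{calls} with $\rho=1/2$.
For (ii), take $\hmu=y-\sqrt n\,v(y)$ with $v$ from Theorem~\ref{thm:main}, and set
$\widehat\theta=v^\top y+(\hL-2n)/(2\sqrt n)$. By \eqref{loss},
\[
2\sqrt n\,(\widehat\theta-v^\top\mu)=\hL-L+\|\ep\|^2-n .
\]
The claim follows from Theorem~\ref{thm:main} and Chebyshev's inequality.
\end{proof}

\subsection{Confidence intervals after selection}\label{sec:posi}

\begin{corollary}
For every unit-norm selection rule $v$ and $\alpha\in(0,1)$, there is a level $1-\alpha$ interval
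for $v(y)^\top\mu$ of length $C\alpha^{-1/2}n^{3/8}$. For infinitely many $n$ there is a rule such
that every interval of level at least $1/2$ is, at some $\mu$, longer than $n^{1/3+\eta}$ with
probability at least $0.4$.
\end{corollary}

\begin{proof}
Center the interval at $v^\top(y-\hep)$, with $K=1$ and $m=\lfloor n^{1/4}\rfloor$, and use
Chebyshev's inequality. For the second claim, apply Theorem~\ref{thm:main} to the midpoint.
\end{proof}

\appendix
\section{A two-dimensional maximization problem}\label{app:brown}
For $x\in\R^2$ write $\bar x=x_1+x_2$. Let $0<\alpha\le1/100$, $A=1/(1-2\alpha)$ and
$H=I_2-\alpha\one\one^\top$, so that $H^{-1}\one=A\one$. With $\vartheta$ uniform on $[0,2\pi]$, let
\[
V(x)=\alpha\{\bar x^2/2+\cos(x_1-x_2+\vartheta)\}.
\]
All second partial derivatives of $V$ lie in $[0,2\alpha]$.

Let $S$ be a large integer. An \emph{environment} is a pair of independent processes $B_1,B_2$,
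independent of $\vartheta$, such that for an absolute constant $C_0$ and all $q\ge2$,
\begin{equation}\label{env}
\|B_a(0)\|_q\le C_0\omega_q(S),\qquad
\Big\|\sup_{x\le y\le x+r}|B_a(y)-B_a(x)|\Big\|_q\le C_0\omega_q(r).
\end{equation}
We use two kinds. In an environment of mesh $h$, with $1/h$ an integer, $B_a$ is constant on the
cells $[ih,(i+1)h)$ and the domain is $(h\Z\cap[0,8S])^2$. In the Brownian environment, the $B_a$
are standard Brownian motions and the domain is $[0,\infty)^2$. Let $\xi(\sigma)$ be the largest
maximizer over the domain of
\begin{equation}\label{obj}
\sum_{a=1,2}\int_0^{x_a}B_a(y)\,dy+\sigma^\top x-\|x\|^2/2+V(x).
\end{equation}
For $u=2^{-j}$ put
\[
f_u(\sigma)=\sum_{0\le i<1/u}\{\bar\xi(\sigma+(i+1)u\one)-\bar\xi(\sigma+iu\one)\}^2 .
\]
As $u\to0$, $f_u$ decreases to $f_0$, the sum of the squared jumps of
$s\mapsto\bar\xi(\sigma+s\one)$ on $(0,1]$.

\begin{lemma}\label{lem:local}
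Let $\sigma$ be uniform on a convex set $Q\subset[S,3S]^2$ of area $S^2$, independently of
$(B,\vartheta)$. The constants below are absolute.

(i) For each fixed $\vartheta$,
$\big\|\sup_{\tau\in[S/2,4S]^2}|\xi(\tau)-H^{-1}\tau|_\infty\big\|_q\le C\omega_q(S)$.

(ii) For $0\le r\le S$,
$\big\||\xi(\sigma+r\one)-\xi(\sigma)-Ar\one|_\infty\big\|_q\le C\omega_q(r)$.

(iii) There are numbers $R_u\downarrow R_0$, depending only on $\alpha$, such that
$\E f_u(\sigma)\to R_u$ as $S\to\infty$ in the Brownian environment, including for $u=0$.
For $u>0$ the same limit holds along any sequence of environments with $h\to0$ and $S\to\infty$,
provided that $B_a(z+\cdot)-B_a(z)$ converges in law, locally uniformly, to a two-sided Brownian
motion for every choice of integers $z\in[S/2,4S]$.
\end{lemma}

\begin{proof}
Let $x=\xi(\tau)$. Moving coordinate $a$ by one step, or infinitesimally, cannot increase
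\eqref{obj}. So $B_a(x_a)+(\tau-Hx)_a\le2$ unless $x_a$ is the right endpoint of the domain, and
$B_a(x_a-h)+(\tau-Hx)_a\ge-2$ unless $x_a=0$. Let $x^0$ be in the convex hull of the domain and let
$a$ maximize $|x_a-x_a^0|$. Using the move toward $x^0$, we get
\begin{equation}\label{foc}
(1-2\alpha)|x-x^0|_\infty\le|(\tau-Hx^0)_a+B_a(y)|+2\quad\text{for some }y\in[x_a-1,x_a].
\end{equation}
For $z\in\Z^2$ in the domain define
\[
G_{z,r}=1+\max_a\sup_y\big\{|B_a(y)-B_a(z_a)|-(|y-z_a|-2r-2)_+/4\big\}.
\]
If $G_{z,r}>1+u$, then for some $j\ge0$ an increment of length at most $2r+2+2^{j+3}u$ exceeds
$2^ju$. Summing \eqref{tail} over $j$ gives $\|G_{z,r}\|_q\le C\omega_q(r)$. With $x^0=H^{-1}\tau$,
\eqref{foc} bounds the supremum in (i) by $C(G_{0,4S}+|B(0)|_\infty)$, which proves (i).

Write $B(z)=(B_1(z_1),B_2(z_2))$ and $\sigma'=\sigma-Hz+B(z)$. Suppose that
$\xi(\sigma)\in z+[0,1)^2$ with $z\in[S/2,4S]^2$. The two one-sided conditions, followed by
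\eqref{foc} with $x^0=z+Ar\one$, give
\begin{equation}\label{loc}
|\sigma'|_\infty\le CG_{z,0},\qquad|\xi(\sigma+r\one)-\xi(\sigma)-Ar\one|_\infty\le CG_{z,r}.
\end{equation}
So this $z$ contributes at most $S^{-2}C^q\E[G_{z,0}^2G_{z,r}^q]\le S^{-2}\{C\omega_q(r)\}^q$ to
the $q$-th moment in (ii), and there are $O(S^2)$ such $z$. If $\xi(\sigma)$ is in none of these
cells, the supremum in (i) exceeds $S/4$. By \eqref{tail}, that event contributes at most
$Cq^{3/2}$ to the $L_q$ norm. This proves (ii).

For (iii), split $\E f_u(\sigma)$ according to the cell $z$ containing $\xi(\sigma)$. By
\eqref{loc}, the $z$ with $Hz$ within $S^{3/4}$ of $\partial Q$ contribute $O(S^{-1/4})$. By (i)
and (ii), the other $z$ with $Hz\notin Q$ contribute $o(1)$. There remain $(1+o(1))S^2/\det H$
values of $z$. For these, \eqref{env} and \eqref{loc} allow us to drop the constraint
$\sigma\in Q$. Each then contributes $S^{-2}(\Psi_u(z)+o(1))$, where
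\[
\Psi_u(z)=\E\int_{\R^2}1\{\xi^z(\sigma')\in[0,1)^2\}\,f_u^z(\sigma')\,d\sigma' .
\]
The superscript $z$ refers to \eqref{obj} with the processes $B_a(z_a+\cdot)-B_a(z_a)$, the
translated domain, and the phase $\vartheta+z_1-z_2$, which is again uniform.

Let $\Psi_u^*$ be the same integral for two-sided Brownian motions on $\R^2$, and put
$R_u=\Psi_u^*/\det H$. The maximal value is convex in $\sigma'$, so the maximizer in this limit
problem is unique for almost every $\sigma'$. By translation invariance it avoids the boundary of
the cell, for almost every $\sigma'$ almost surely. By \eqref{foc}, the maximizers $\xi^z(\sigma')$
are tight. The argmax continuous mapping theorem thus gives convergence in law of the integrand
for $u>0$ and almost every $\sigma'$. By \eqref{loc}, the integrand is at most
$CG_{z,1}^21\{|\sigma'|_\infty\le CG_{z,0}\}$, so $\Psi_u(z)\to\Psi_u^*$.
In the Brownian environment, the maximizers agree with their two-sided versions, locally in
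$\sigma'$, with probability tending to one. This covers $u=0$. Finally
$\Psi_u^*\downarrow\Psi_0^*$ by dominated convergence.
\end{proof}

We need the following theorem of Bertoin \cite[Theorem 1]{bertoin}. Let $B$ be a standard Brownian
motion and let $T(t)$ be the largest minimizer over $x\ge0$ of $x^2/2-\int_0^xB-tx$. Then
$(T(t)-T(0))_{t\ge0}$ is independent of $T(0)$ and is distributed as the first passage process of
a Brownian motion with unit drift. This is a driftless subordinator with L\'evy measure
$\nu_0(dk)=(2\pi k^3)^{-1/2}e^{-k/2}dk$, and $\int k\,d\nu_0=\int k^2d\nu_0=1$.

\begin{proposition}\label{prop:gain}
Let $\psi=2\int(1-\cos k)\,\nu_0(dk)>0$. As $\alpha\to0$,
\[
R_0\le2A^3-\alpha^2\psi^3+o(\alpha^2).
\]
\end{proposition}

\begin{proof}
We work in the Brownian environment with $\sigma=(s,s+\varpi)$, where $s$ is uniform on $[S,2S]$
and $\varpi$ is uniform on $[0,S]$. Expectations include $(s,\varpi)$, and $S\to\infty$ before
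$\alpha\to0$.

\emph{Step 1: Poisson representation.} For $\bk\in[0,\infty)^2$ write $k=\bar\bk$, and let
\[
F(s,\bk)=\max_{x\ge0}\Big\{\sum_a\int_0^{x_a}B_a-\|x\|^2/2+\varpi x_2+s(\bar x+k)+V(x+\bk)\Big\},
\]
with largest maximizer $x(s,\bk)$. Thus $x(s,0)=\xi(\sigma)$. Let $T_a$ be Bertoin's process for
$B_a$. The last three terms are increasing and convex in each $x_a$. Hence the maximum is unchanged
if $x_a^2/2-\int_0^{x_a}B_a$ is replaced by its convex minorant, and it is attained at points of
the form $T_a(t)$ or $T_a(t-)$ with $t>0$.

Call a jump of $T_a$ an \emph{atom} $(t_i,\bk_i)$. Here $\bk_i$ is the size $k_i$ times the $a$-th
basis vector, and $t_i$ is the time of the jump, lowered by $\varpi$ if $a=2$. Up to a term free of
$(s,\bk)$, we have
\begin{equation}\label{poisson}
F(s,\bk)=\max_U\Big\{-\sum_{i\in U}k_it_i+s(\bar x_U+k)+V(x_U+\bk)\Big\},
\qquad x_U=T(0)+\sum_{i\in U}\bk_i ,
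\end{equation}
where $U$ ranges over sets of atoms of finite total size. The atoms form a Poisson process,
independent of $T(0)$, with intensity at most $dt\,\nu(d\bk)$. The measure $\nu$ is a copy of
$\nu_0$ on each axis, so $\int k\,d\nu=\int k^2d\nu=2$.

The objective in \eqref{poisson} is supermodular. Each atom enters the largest optimal set for
$\bk=0$ at some time $s_i$ and stays there. The sum of the squared jumps of $\bar x(\cdot,0)$ in an
interval $I$ is therefore
\begin{equation}\label{pairs}
\sum_ik_i^2\,1\{s_i\in I\}+\sum_{i\ne j}k_ik_j\,1\{s_i=s_j\in I\}.
\end{equation}

\emph{Step 2: an exact bound.} Let $\Delta_i$ be the difference operator in the direction $\bk_i$,
applied to $F(s,\cdot)$ at $0$. Put $J_{ij}=\Delta_i\Delta_jF\ge0$ and
$J_{ijl}=\Delta_i\Delta_j\Delta_lF$. By the form of $V$,
\[
F(s,\bk)=F(s+\alpha k,0)+sk+\alpha k^2/2,
\]
where the phase is shifted on the right-hand side. Given $\varpi$, the mean of $F(s,0)$ is convex
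in $s$. By Lemma~\ref{lem:local}(i), its derivative is $A(2s+\varpi)+O(s^{2/3})$. As
$1+2\alpha A=A$, integration in $s$ gives
\begin{equation}\label{means}
\E\,\partial_s\Delta_iF\to Ak_i,\qquad\E J_{ij}\to\alpha Ak_ik_j .
\end{equation}
Uniformly in $S$, the two left-hand sides are bounded by $k_i$ and $\alpha k_ik_j$ times a fixed
polynomial in the sizes. The same bound holds for $J_{ij}+J_{ijl}$, which is the second difference
at $\bk_l$.

We apply the Mecke formula \cite{lp} to \eqref{pairs}. An added atom enters when
$\Delta_iF=k_it_i$. So the first sum contributes at most
$\int k_i\,\E[\partial_s\Delta_iF]\,d\nu\to2A$ per unit of $s$.

Two added atoms enter together at $s$ only if
\[
k_it_i+k_jt_j=F(s,\bk_i+\bk_j)-F(s,0),\qquad k_it_i\ge\Delta_iF,\qquad k_jt_j\ge\Delta_jF .
\]
This confines $k_it_i$ to an interval of length $J_{ij}$. The right-hand side of the equality has
derivative $k_i+k_j+Z_{ij}$ in $s$, where $Z_{ij}=\bar x(s,\bk_i+\bk_j)-\bar x(s,0)$. So the second
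sum contributes at most $\iint\E[J_{ij}(k_i+k_j+Z_{ij})]\,d\nu\,d\nu$ per unit of $s$. By
\eqref{means}, the part with $k_i+k_j$ tends to $8\alpha A$.

The variable $Z_{ij}$ is the total size of the atoms that are selected at $\bk_i+\bk_j$ but not at
$0$. We apply the Mecke formula once more. Adding an atom $l$ replaces $F(s,\bk)$ by
$F(s,\bk)+(D(\bk)-y)_+$, where
\[
D(\bk)=F(s,\bk+\bk_l)-F(s,\bk)-\Delta_lF,\qquad y=k_lt_l-\Delta_lF .
\]
The atom counts in $Z_{ij}$ exactly when $0<y\le D^*$, where
$D^*=D(\bk_i+\bk_j)=J_{il}+J_{jl}+J_{ijl}\ge\max(J_{il},J_{jl})$. Since $k_l\,dt_l=dy$, its
contribution to $J_{ij}Z_{ij}$ is at most
\begin{align*}
\Xi&=\int_0^{D^*}\{J_{ij}+(D^*-y)-(J_{il}-y)_+-(J_{jl}-y)_+\}\,dy\\
&=J_{ij}J_{il}+J_{ij}J_{jl}+J_{il}J_{jl}+J_{ijl}(J_{ij}+J_{il}+J_{jl})+J_{ijl}^2/2 .
\end{align*}
By Lemma~\ref{lem:local}(iii), we have shown that
\begin{equation}\label{exact}
R_0\le2A+8\alpha A+\limsup_{S\to\infty}\iiint\E\,\Xi\ d\nu^{\otimes3}.
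\end{equation}

\emph{Step 3: small $\alpha$.} Let $k_*=k_i+k_j+k_l$ and
$Z=\bar x(s+2\alpha k_*,0)-\bar x(s,0)$. The bounds on the second derivatives of $V$ give
$x(s,0)\le x(s,\bk)\le x(s+2\alpha k,0)$. The derivative of $F$ in the $a$-th coordinate of $\bk$
is $s+\partial_aV(x(s,\bk)+\bk)$. Hence
\begin{equation}\label{approx}
|J_{ij}-\Delta_i\Delta_jV(x(s,0))|\le4\alpha\min(k_i,k_j)Z ,
\end{equation}
and the same holds for the second differences at $\bk_l$.

Lemma~\ref{lem:local} gives $\|Z\|_4\le C(1+k_*)$, by (ii) if $k_*\le S$ and by (i) at scale $k_*$
otherwise. Integration in $s$ gives $\E Z\le C\alpha(1+k_*)^2$. So $Z\to0$ in $L_2$ as
$\alpha\to0$, uniformly in $S$.

From \eqref{approx}, $\|J_{ij}\|_4\le C\alpha\min(k_i,k_j)(1+k_*)$. Interpolating with the $L_1$
bound after \eqref{means}, we find that $\|J_{ij}\|_2$ is at most $\alpha(k_ik_j)^{2/3}$ times a
polynomial in $k_*$. So is $\|J_{ijl}\|_2$, for each pair of its indices. Thus
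$\alpha^{-2}\E\,\Xi$ is at most $(k_ik_jk_l)^{2/3}$ times a polynomial, which is
$\nu^{\otimes3}$-integrable. We may therefore take the limit under the integral in \eqref{exact}.

The point $x(s,0)$ lies between the maximizers at $s-2\alpha$ and $s+2\alpha$ computed with
$\vartheta=0$, and these differ by $O(\alpha)$ in mean. So the phase
$x_1(s,0)-x_2(s,0)+\vartheta$ is asymptotically uniform modulo $2\pi$. Let
$\zeta_i=e^{\mathrm ik_i}-1$ for atoms on the first axis and $\zeta_i=e^{-\mathrm ik_i}-1$ for
atoms on the second. By \eqref{approx}, jointly in law and with convergence of second moments,
\[
J_{ij}/\alpha\to k_ik_j+\mathrm{Re}(e^{\mathrm i\phi}\zeta_i\zeta_j),\qquad
J_{ijl}/\alpha\to\mathrm{Re}(e^{\mathrm i\phi}\zeta_i\zeta_j\zeta_l),
\]
where $\phi$ is uniform.

The two axes carry opposite signs, so $\int\zeta\,d\nu=-\psi$ is real. Also
$\int|\zeta|^2d\nu=2\psi$ and
$\E[\mathrm{Re}(e^{\mathrm i\phi}a)\mathrm{Re}(e^{\mathrm i\phi}b)]=\mathrm{Re}(ab^*)/2$. After
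division by $\alpha^2$, the integrals of $\E[J_{ij}J_{il}]$, $\E[J_{ijl}J_{ij}]$ and
$\E[J_{ijl}^2]/2$ thus tend to $8+\psi^3$, $-2\psi^3$ and $2\psi^3$. The last term of
\eqref{exact} is then $\alpha^2(24-\psi^3)+o(\alpha^2)$. The proposition follows, because
$2A+8\alpha A+24\alpha^2$ and $2A^3$ both equal $2+12\alpha+48\alpha^2+O(\alpha^3)$.
\end{proof}

\section{Proof of Theorem \ref{thm:ferro}}\label{app:ferro}
Fix $\alpha$ such that $R_0<2A^3$. The constant $K$ is absolute and is specified in Step 4. We then
choose $h$ small, and finally the initial window $W_0$ large. Both $1/h$ and $W_0$ are powers of $2$.

Consider a $K$-regular system with $h_0\ge h/3$ and with $W\ge W_0$ a power of $2$. Extend $X(s)$
as a constant on each side of $[0,W]$ and put
\[
w(r)=\frac1W\int_\R\E\{X(s+r)-X(s)\}^2ds .
\]
This function is superadditive because $X$ is monotone. The increments of $X$ are multiples of
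$h_0$, so \eqref{regular} gives
\begin{equation}\label{wbounds}
h/6\le w(r)/r\le CK^2,\qquad0<r\le1 .
\end{equation}
Let $r_j=h^{20(j+1)}$ and $v_j=w(r_j)/r_j$, a nonincreasing sequence. Define the \emph{quality} of
the system as
\[
\mathcal Q=\beta^3/(p^2\kappa^2v_0).
\]
From a bounded number of copies we build a $K$-regular system whose quality is larger by a fixed
factor.

\emph{Step 1: a Brownian range of scales.} By \eqref{wbounds} there is $j\le CK^2h^{-2}$ with
$v_j-v_{j+1}\le h^2$. Put
\[
v=v_j,\qquad\ell=h^{10}r_j,\qquad M=\ell^{-10},\qquad S=\delta W/(8\ell).
\]
Then $\ell\le h^{30}$, and $1/\ell$ is bounded in terms of $h$. By superadditivity,
\begin{equation}\label{flat}
w(r\ell)=(1+O(h))\,vr\ell,\qquad h\le r\le h^{-9}.
\end{equation}

\emph{Step 2: the new system.} Take independent copies indexed by $a\in\{1,2\}$ and $i\le M$. Draw
independently $\tau_{ai}$ uniform on $[0,(1-\delta)W]$, $\sigma^0$ uniform on $[S,2S]^2$, and
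$\vartheta$. Add two chains of $8S/h$ nodes, which are the only ports of the new system. Let $x_a$
be $h$ times the number of ones in chain $a$. With $b(y)=\E[X(\tau+\ell y)-\tau]$ and
$\kappa_1=\kappa\ell\sqrt{M\ell v}$, the new score is
\begin{equation}\label{new}
\sum_{a,i}\Big[\cH^{ai}_{\tau_{ai}+\ell x_a}-\kappa\ell\int_0^{x_a}\{\tau_{ai}+b(y)\}\,dy\Big]
+\kappa_1\big\{(\sigma^0+s\one)^\top x-\|x\|^2/2+V(x)\big\}.
\end{equation}
On nonincreasing chains, \eqref{new} is a quadratic polynomial in the binary variables. Its cross
coefficients are nonnegative: the new ones are either $\kappa\ell hh_0$ or mixed differences of
$\kappa_1V$. We force maximizers to have nonincreasing chains by subtracting $u_{j+1}(1-u_j)$ for
consecutive chain nodes, with a coefficient exceeding the total oscillation of the new terms. Up to
a term free of $u$, we obtain a system of the form \eqref{score} with
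\[
p'=2Mp,\quad\kappa'=2A\kappa_1,\quad W'=S,\quad h_0'=\frac h{2A},\quad
X'=\frac{\bar x-A\bar\sigma^0}{2A}.
\]
The derivative of $\max_u\cH_s(u)$ is $\kappa X(s)$. Maximizing \eqref{new} over the copies
therefore gives, up to a constant, $\kappa_1$ times \eqref{obj} with $\sigma=\sigma^0+s\one$ and
\[
B_a(y)=(M\ell v)^{-1/2}\sum_{i\le M}\{X^{ai}(\tau_{ai}+\ell y)-\tau_{ai}-b(y)\}.
\]
We may replace $B_a$ by its averages over cells of length $h$.

\emph{Step 3: the environment.} Let $Z_i$ be iid and centered, with
$\|Z_1\|_q\le a\sqrt q+bq^{3/2}$ for all $q\ge2$. By symmetrization and
\cite[Corollary 2]{latala}, the $L_q$ norm of $\sum_{i\le M}Z_i$ is at most a constant times the
supremum of $(q/t)(M/q)^{1/t}\|Z_1\|_t$ over $\max(2,q/M)\le t\le q$. Using the assumption for
$t\ge4$ and interpolating for $2\le t\le4$, we get
\begin{equation}\label{ros}
\Big\|\sum_{i\le M}Z_i\Big\|_q\le C\{\sqrt{qM}(\|Z_1\|_2+a)+bM^{1/4}q^{3/2}\}.
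\end{equation}
Let $Z_1$ be the centered increment of $X(\tau+\ell\,\cdot)$ over a length $r\ge h$.

If $r\ell\le1$, take $a=0$ and $b=CK$. Then
$\|Z_1\|_2^2\le2w(r\ell)\le C\ell v\max(r,r^{4/3})$, by \eqref{flat} for $r\le h^{-9}$ and by
\eqref{wbounds} for larger $r$. If $r\ell>1$, take $a=2K(r\ell)^{2/3}$ and $b=2K$. Then
$\|Z_1\|_2\le Ca$, and $a\le h^2r^{2/3}\sqrt{\ell v}$ because $\ell\le h^{30}$. In both cases, for
$h$ small in terms of $K$,
\begin{equation}\label{incr}
\|B_a(y+r)-B_a(y)\|_q\le C\sqrt q\max(r^{1/2},r^{2/3})+hq^{3/2},
\end{equation}
and $C$ \emph{does not depend on $K$}. For $r<h$ the bound for $r=h$ applies. The second case, with
$r=W/\ell$ and $Z_1$ the centered version of $X(\tau)-\tau$, gives $\|B_a(0)\|_q\le C\omega_q(S)$.
These bounds pass to the cell averages.

The supremum in \eqref{env} involves $O(r/h)$ cells. For $q\ge\log(2r/h)$, a union bound loses only
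a constant factor. For $4\le q<\log(2r/h)$, use dyadic chaining. The first term of \eqref{incr} sums
geometrically, and the second contributes at most $Ch(r/h)^{1/4}\log^{5/2}(2r/h)\le C\sqrt r$.
Hence \eqref{env} holds with an absolute $C_0$.

The second moment of the increment of $X(\tau+\ell\,\cdot)$ differs from $w(r\ell)$ by at most
$CK^2\delta r\ell$ when $r\ell\le1$. Indeed, the omitted values of $s$ have length $O(\delta W)$, and
each unit interval contributes at most $CK^2r\ell$ to the integral. The mean of the increment is at
most $2r\ell$. By \eqref{flat}, the variance of $B_a(y+r)-B_a(y)$ is $r(1+O(K^2h))$ for
$h\le r\le h^{-9}$, uniformly in $y$. Lyapunov's theorem gives Brownian finite-dimensional limits as
$h\to0$, and \eqref{incr} with $q=4$ gives tightness. So Lemma~\ref{lem:local}(iii) applies along
any sequence of $K$-regular systems with $h\to0$.

\emph{Step 4: regularity and jumps.} For each $s\in[0,S]$, the vector $\sigma^0+s\one$ is uniform on
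a square of area $S^2$ in $[S,3S]^2$. By Lemma~\ref{lem:local}(i) and (ii), the new system is
regular with an absolute constant. We take $K$ larger than this constant and than that of the
initial system in Step 6.

For fixed dyadic $u>0$ and $h$ small, $4A^2v_0'$ is at most the average of
$\E f_u(\sigma^0+s\one)$ over $s\in[0,S]$, plus $O(1/S)$. Letting $h\to0$ and then $u\to0$ gives
\begin{equation}\label{vnew}
4A^2v_0'\le R_0+o(1)\qquad(h\to0),
\end{equation}
uniformly over the input system.

\emph{Step 5: visible nodes.} By Lemma~\ref{lem:local}(i), $|\xi(\tau)-H^{-1}\tau|_\infty\le\delta S$
for all $\tau\in[S,3S]^2$, outside an event of probability $C\exp(-c\delta^2S^{2/3})$. As $s$ runs
over $[\delta S,(1-\delta)S]$, each $x_a$ then crosses an interval of length $A(1-4\delta)S$ that is
determined by $\sigma^0$. For $0\le y\le y'\le\delta W$,
\[
\E[Y(\tau+y')-Y(\tau+y)]=\int_y^{y'}\frac{\E[Y(z+(1-\delta)W)-Y(z)]}{(1-\delta)W}\,dz\ge(y'-y)\beta .
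\]
Therefore
\begin{equation}\label{bnew}
\beta'\ge2M\ell A(1-4\delta)\beta-CMp\,e^{-c\delta^2S^{2/3}}\ge2M\ell A(1-5\delta)\beta,
\end{equation}
provided that
\begin{equation}\label{side}
p/\beta\le c\,\ell\delta\exp(c\delta^2W^{2/3}).
\end{equation}
Since $v\le v_0$, \eqref{vnew} and \eqref{bnew} give
\[
\frac{\mathcal Q'}{\mathcal Q}\ge\frac{\{2M\ell A(1-5\delta)\}^3\,v_0}{(2M)^2\cdot4A^2M\ell^3v\cdot v_0'}
\ge\frac{2A^3(1-5\delta)^3}{R_0+o(1)} .
\]
We fix $h$ so small that the right-hand side exceeds $1+c$.

\emph{Step 6: iteration.} Start from $W_0$ nodes, each both visible and a port, with
$\cH_s(u)=\sum_{i\le W_0}(g_i+s-i)u_i$. Then $|X(s)-s|\le1+\#\{i:|g_i|\ge|s-i|\}$, which has $L_q$
norm at most $Cq$. So this system is regular and has $\beta\ge1/2$.

At each level $W$ at least doubles, while $p/\beta$ grows by a bounded factor. Hence \eqref{side}
holds at all levels if $W_0$ is large. The numbers $N,\kappa,W$ grow by bounded factors. The new
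coefficients are bounded by a fixed polynomial in these numbers, and the old ones are copied $2M$
times. After $j$ levels we therefore have $N+\kappa+W+\sum|a|\le C^j$, whereas
$\beta^3/(p^2\kappa^2)\ge\mathcal Qh/6\ge c(1+c)^j$. Take $\Gamma=C^j$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:code}
Take a system from Theorem~\ref{thm:ferro}. Let $d$ be the least even integer above $\Gamma^{100}$
and let $\lambda=\sqrt{d/2}$. An event is \emph{overwhelming} if it fails with probability at most
$\exp(-d^c)$. We identify $u\in\{0,1\}^N$ with a set of nodes.

\emph{Step 1: a random code.} We construct $\mu\in\R^{pd}$ together with side information, both
independent of $\ep$. The side information includes the coefficients $a$. Draw independent uniform
\emph{keys}, one for each pair $\{i,j\}$ and one for each node $i$, from sets of sizes
\[
e^{c_{ij}}=\lceil e^{\lambda a_{ij}}\rceil,\qquad
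e^{c_i}=\Big\lceil2^{d/2}\exp\Big(-\lambda a_i-\sum_jc_{ij}\Big)\Big\rceil .
\]
Let $x$ denote all the keys. The \emph{label} $x_i$ of node $i$ consists of its own key and the keys
of the pairs containing $i$. The rest of the side information is drawn independently as follows.
\begin{itemize}
\item For a visible node, there is a table of iid $N(0,I_d)$ codewords indexed by the labels. The
$i$-th block $\mu_i$ of $\mu$ is the codeword of $x_i$.
\item For any other node, there is a table of iid uniform strings of $d/2$ bits indexed by the
labels. The string of $x_i$ is revealed.
\item For a port, we also observe $t1\{x_i=l\}+B_{il}(t)$ up to time $t$ for each label $l$. The
$B_{il}$ are independent Brownian motions.
\end{itemize}
We link $t$ and $s$ by $t=2\lambda\kappa h_0s$, with $\delta W\le s\le(1-\delta)W$. Let $\pi_t$ be
the posterior law of the keys given $y$ and the side information. Let $x'$ be a conditionally
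independent draw from $\pi_t$, and let $\mu'$ be its mean vector.

We have $\pi_t(x')\propto\prod_i\Lambda_i(x_i')$ with the following factors. For a visible node,
$\Lambda_i$ is the $N(\mu_i',I_d)$ density divided by the $N(0,2I_d)$ density, both at $y_i$. For
another node, it is $2^{d/2}$ times the indicator that the string matches. At a port it is further
multiplied by $\exp(O-t/2)$, where $O$ is the observation at time $t$ for the label $x_i'$.

\emph{Step 2: the posterior follows the ferromagnet.} Let $U(x')=\{i:x_i'=x_i\}$. Call $x'$
\emph{good} if
\[
\cH_s(U(x'))\ge\max\cH_s-d^{-1/5}\quad\text{and}\quad
\big|\|\mu_i'-\mu_i\|^2-d\big|\le d^{0.9}\ \text{ for all visible }i\notin U(x').
\]
We claim that, for each $t$, the event $\pi_t(\text{not good})\le\exp(-d^{0.29})$ is overwhelming.
Put
\[
\mathcal S(U)=\sum_{i\in U}\{\log\Lambda_i(x_i)-c_i\}-\sum_{\{i,j\}\cap U\ne\emptyset}c_{ij}.
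\]
For a visible node, $\log\Lambda_i(x_i)$ is a sum of $d$ iid subexponential variables with mean
$(\log2)/2$ and variance $1/2$. By the strong approximation of \cite{kmt}, we may couple it to $g_i$
so that it lies within $d^{1/4}$ of $(d/2)\log2+\lambda g_i$ on an overwhelming event. The additional
logarithm at a port is $t/2+B_{ix_i}(t)$. So, on an overwhelming event,
\begin{equation}\label{match}
|\mathcal S(U)-\lambda\{\cH_s(U)-\cH_s(\emptyset)\}|\le d^{0.28}\quad\text{for all }U .
\end{equation}

Let the \emph{weight} of $x'$ be its prior probability times $\prod_i\Lambda_i(x_i')$. Condition on
$a$, $x$, $\ep$ and all entries of the side information at the true labels. The factors
$\Lambda_i(x_i')$ with $i\notin U(x')$ are then independent with mean one. So the set
$\{U(x')=U\}$ has expected weight at most $e^{\mathcal S(U)}$.

Tilting by $\Lambda_i$ gives $\mu_i'$ the law $N(y_i/2,I_d/2)$, and
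$|\|\mu_i-y_i/2\|^2-d/2|\le d^{0.8}$ on an overwhelming event. Requiring that the second condition of
goodness fails therefore multiplies the bound by at most $2p\exp(-cd^{0.8})$.

For a lower bound, divide the weight of $\{U(x')\supset U\}$ by $e^{\mathcal S(U)}$. Given the keys
touching $U$, this is the likelihood ratio of the data at the nodes outside $U$, against the law
under which these data are independent of the keys. Under the true law, a likelihood ratio is below
$b$ with probability at most $b$. By a union bound over the $2^N$ sets $U$, the total weight is at
least $\exp(\max\mathcal S-d^{0.28})$ on an overwhelming event. Since $\lambda d^{-1/5}\asymp d^{0.3}$
and $N\le d^{0.01}$, the claim follows from \eqref{match} and Markov's inequality.

The claim has two consequences. First, for a visible node $i$, the best score with $u_i=1$ minus the
best score with $u_i=0$ equals $g_i$ plus an independent variable. It is within $d^{-1/5}$ of zero
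with probability at most $d^{-1/5}$. Hence
\begin{equation}\label{mmse}
\E\trace\Cov_t(\mu)=\tfrac12\E\|\mu-\mu'\|^2=\tfrac d2\,\E[p-Y(s)]+o(d),
\end{equation}
where $\Cov_t$ refers to $\pi_t$.

Second, let $U=U(x')$ with $x'$ good, and let $U^+=u(s+1)$. By supermodularity,
\[
0\ge\cH_{s+1}(U\cup U^+)-\cH_{s+1}(U^+)\ge\cH_{s+1}(U)-\cH_{s+1}(U\cap U^+).
\]
The right-hand side is at least $\kappa h_0$ times the number of ports in $U\setminus U^+$, minus
$d^{-1/5}$. So $U\setminus U^+$ contains no port. In the same way $u(s-1)\setminus U$ contains no
port. Write $\pi_{il}=\pi_t(x_i'=l)$, and call $(i,l)$ \emph{undecided} if $i$ is a port and
$d^{-2}\le\pi_{il}\le1-d^{-2}$. On an overwhelming event,
\begin{equation}\label{Fbound}
F_t:=\#\{i:(i,x_i)\text{ is undecided and }x_i'\ne x_i\}\le\{X(s+1)-X(s-1)\}/h_0 .
\end{equation}

\emph{Step 3: the posterior is wide at some time.} Write $1_{il}=1\{x_i=l\}$. The filtering
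equation for a constant finite-state signal \cite[Chapter 9]{ls} reads
\[
d\pi_t(f)=\sum_{i\ \rm port}\sum_l\Cov_t(f,1_{il})\,d\widetilde B_{il},
\]
with independent Brownian motions $\widetilde B_{il}$. By \eqref{mmse} and the It\^o isometry,
\[
\int\E\sum_{i,l}\|\Cov_t(\mu,1_{il})\|^2dt=d\beta W/2+o(d).
\]
By Cauchy--Schwarz, the labels of a port that are not undecided contribute at most
$2d^{-2}\trace\Cov_t(\mu)$ to the sum. Their total contribution is $o(1)$. Let $c_t^2$ be the sum
over the undecided $(i,l)$. Then
\begin{equation}\label{drop}
\int\E c_t^2\,dt\ge d\beta W/4 .
\end{equation}

Next, let $G(z)=z\log(z+d^{-2})+(1-z)\log(1-z+d^{-2})-\log(1+d^{-2})$. This function is convex,
$-Cz\log d\le G(z)\le0$, and $G''(z)\ge1/\{2z(1-z)\}$ on $[d^{-2},1-d^{-2}]$. The martingale
$\pi_{il}$ has quadratic variation rate at least $\pi_{il}^2(1-\pi_{il})^2$. Apply It\^o's formula to
$\sum_lG(\pi_{il})$ and sum over the at most $16W/h$ ports:
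\[
\int\E F_t\,dt=\int\E\sum_{\rm undecided}\pi_{il}(1-\pi_{il})\,dt\le CW\log d .
\]
By \eqref{Fbound} and \eqref{regular}, $\P(F_t>\log^2d)$ decays faster than any power of $d$. As
$F_t\le N$, we get
\begin{equation}\label{F6}
\int\E F_t^6\,dt\le CW\log^{11}d .
\end{equation}

Let $\E_t$ denote expectation under $\pi_t\otimes\pi_t$ and put
\[
D_t=\max_{\|e\|=1}\big(\E_t|e^\top(\mu-\mu')|^{6/5}\big)^{5/6}.
\]
Averaging over signs shows that some signed sum of the undecided vectors $\Cov_t(\mu,1_{il})$ has
norm at least $c_t$. Let $e$ be its direction. By symmetry,
$\Cov_t(\mu,1_{il})=\E_t[(\mu-\mu')1\{x_i=l\ne x_i'\}]$. Hence
\[
c_t\le\E_t[|e^\top(\mu-\mu')|F_t]\le D_t(\E_tF_t^6)^{1/6}.
\]
H\"older's inequality gives $\int\E c_t^2\le(\int\E D_t^3)^{2/3}(\int\E F_t^6)^{1/3}$. The time
interval has length at most $2\sqrt d\,\kappa W$. Let $d_0=pd$. By \eqref{drop}, \eqref{F6} and
Theorem~\ref{thm:ferro}, there is a time $t$ at which
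\begin{equation}\label{wide}
\E D_t^3\ge\frac{c\,d\beta^{3/2}}{\kappa\log^6d}\ge d_0^{1+2\gamma'},
\end{equation}
for a constant $\gamma'>0$. We fix this $t$.

\emph{Step 4: independent copies.} Let $e$ be a measurable maximizer in $D_t$, and let $w(r)$ be the
posterior probability that $|e^\top(\mu-\mu')|>r$. Then
$D_t^{6/5}\le1+C\sum_rr^{6/5}w(r)$, where the sum is over dyadic $r\ge1$. Since $\mu$ is marginally
$N(0,I_{d_0})$, the terms with $r>d_0$ are negligible in every $L_q$. The remaining terms with
$w(r)<d_0^{-2}$ sum to $O(1)$. By \eqref{wide} and pigeonholing over $O(\log^2d_0)$ dyadic pairs,
there are deterministic $r\le d_0$ and $w\ge d_0^{-2}/2$ such that
\[
P\,r^3w^{5/2}\ge d_0^{1+\gamma'},\qquad P=\P(w(r)\ge w).
\]
In particular $P\ge d_0^{-2}$.

Let $k_1=\lceil C_1/w\rceil$ with $C_1$ a large constant. Take $k=\lceil2k_1/P\rceil$ independent
copies of the whole model, so that $n=kd_0\le Cd_0^5$. With probability at least $0.99$, at least
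$k_1$ copies have $w(r)\ge w$. Fix a value of the side information for which this also holds with
conditional probability at least $0.99$. Our prior is the conditional law of $\mu$ given this value.

On this event, let $v(y)$ be $k_1^{-1/2}$ times the concatenation of the vectors $e$ of the first
$k_1$ such copies, with zeros elsewhere. Off the event, let $v$ be any fixed unit vector. Given $y$,
the copies are independent. The Kolmogorov--Rogozin inequality \cite{rogozin} implies that a sum of
independent variables $Z_j$ falls in any given interval of length $r$ with probability at most
$C\{\sum_j\P(|Z_j-Z_j'|>r)\}^{-1/2}$, where $Z_j'$ is an independent copy of $Z_j$.

So, on the event, $v^\top\mu$ is within $\Delta=r/(2\sqrt{k_1})$ of any given number with posterior
probability at most $CC_1^{-1/2}\le0.01$. Finally,
\[
\Delta^3\ge c\,r^3w^{3/2}\ge\frac{c\,d_0^{1+\gamma'}}{Pw}\ge c\,n\,d_0^{\gamma'}\ge c\,n^{1+\gamma'/5}.
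\]
The theorem follows with $\eta=\gamma'/16$ by letting $\Gamma\to\infty$. \qed

\section{Lower bounds in Theorems \ref{thm:minimax} and \ref{thm:bounded}(i)}\label{app:minimax}

\begin{proof}[The term $n^{-1/4}$]
Let $\Lambda(b,y)$ be the $N(b,I_n)$ density divided by the $N(0,2I_n)$ density, both at $y$. If
$b\sim N(0,I_n)$ and $y=b+\ep$, then $\log\Lambda$ has mean $(n/2)\log2$ and variance $n/2$. By
Chebyshev's inequality and pigeonholing, there is $M=2^j$ such that the event
\begin{equation}\label{hit}
M\le\Lambda(b,y)<2M,\qquad\|b-y/2\|^2\ge n/4
\end{equation}
has probability $q\ge c/\sqrt n$.

Draw iid $b_1,\dots,b_M\sim N(0,I_n)$. Let $E$ be the event that some $(b_i,y)$ satisfies
\eqref{hit}, let $I$ be the first such index, and let $v$ be the direction of $b_I-y/2$. Define
\[
\hmu=y+\rho v1_E,\qquad\rho^2=n/\sqrt q .
\]
Under $\P_0$, $\mu\sim N(0,I_n)$ independently of the $b_i$. Under $\P_1$, $\mu=b_J$ with $J$
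uniform. Our prior is the equal mixture of the two.

Under $\P_0$ and given $y$, each index satisfies \eqref{hit} with probability at most $1/M$. The mean
of this probability lies in $[q/(2M),q/M]$. Hence $q/4\le\P_0(E)\le q$ and $\P_1(E)\le2q$. On $E$,
the law of $(y,b_1,\dots,b_M)$ under $\P_1(\,\cdot\,;J=I)$ has density $\Lambda(b_I,y)/M\ge1$ with
respect to $\P_0$.

Let $T=v^\top(\mu-y/2)$. It is conditionally centered under $\P_0$, and it equals $\|b_I-y/2\|$ when
$J=I$. For any estimate $\widehat T$,
\[
(\E_0+\E_1)[(\widehat T-T)^21_E]\ge\E_0\big[\{\widehat T^2+(\widehat T-\|b_I-y/2\|)^2\}1_E\big]\ge nq/32 .
\]
Now $L=\|\ep\|^2+1_E(\rho^2+\rho v^\top y-2\rho T)$. Averaged over the $b_i$, the Bayes risk for
estimating $L$ is thus at least $c\rho^2nq-2n\ge c'n^2\sqrt q$, while
$\E L^2\le C(n^2+\rho^4q)=2Cn^2$. For some fixed $b_1,\dots,b_M$, the Bayes risk is therefore at
least $c\sqrt q$ times the prior mean of $\E L^2+n^2$. This gives
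$\mathcal R(n,m)\ge\mathcal R(n,\infty)\ge cn^{-1/4}$.
\end{proof}

\begin{proof}[The number of calls]
Let $[y]$ be the point of the lattice $(4n)^{-1}\Z^n$ nearest to $y$. Give the lattice points iid
marks $b_x$, equal to $1$ or $-1$ with probability $1/(4m)$ each, and to $0$ otherwise. Let $\mu$ be
uniform on the lattice points of a cube whose side tends to infinity. For $\rho\ge1/2$ define the
random estimator
\[
\hmu(y)=y+\rho\,b_{[y]}\,([y]-\mu)\,1\{\|[y]-\mu\|\le2\sqrt n\}.
\]
We give the procedure the value at the observed $y$ for free. Write $u=[y]-\mu$, $o=y-[y]$ and
$b=b_{[y]}$. Consider the event that $b\ne0$, that $\sqrt n/2\le\|u\|\le2\sqrt n$, and that all the
other cells queried have mark $0$. It has probability at least $1/(8m)$.

On this event the transcript depends only on $y$, $bu$ and the internal randomness. So it does not
distinguish $(u,b)$ from $(-u,-b)$. Both choices give a mean inside the cube, with probability
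tending to one. Their likelihood ratio is $e^{\pm2u^\top o}$, and $|u^\top o|\le1/4$. Their losses
differ by $4|u^\top(o+\rho bu)|\ge\rho n-1$. Averaging over $(\hmu,\mu)$,
\begin{equation}\label{calls}
\E(\hL-L)^2\ge c\rho^2n^2/m,\qquad\E L^2\le Cn^2(1+\rho^4/m).
\end{equation}
The choice $\rho=m^{1/4}$ gives $\mathcal R(n,m)\ge cm^{-1/2}$. With $\rho=1/2$ the residual norm is
at most $\sqrt n$, as required in Theorem~\ref{thm:bounded}(i).
\end{proof}

\end{document}
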